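\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\lm}{\lambda_{\max}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{An Exponential Separation between Open-Loop and\\ Feedback-Controlled Lasso Homotopies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential screening reaches a target lasso problem through intermediate problems that can be chosen freely. We ask whether a good route can be fixed once for each dictionary, or has to be steered by feedback. Intermediate problems may shift the response and give every feature its own regularization parameters. For $k\ge2$ and $p\ge12k+16$ we construct a $p\times p$ dictionary, and $O(p)$ responses with $O(k)$-sparse solutions, with the following property. Every continuous route that starts from the zero solution and does not depend on the response changes the support $\Omega(p2^k)$ times on one of these responses. A screening test that retains all features active between consecutive problems must then keep a quarter of the dictionary or take $\Omega(2^k)$ steps. On the same instances, a general randomized feedback rule, run in exact arithmetic, keeps $O(k^2)$ features and reaches the exact solution after $\mathrm{poly}(k,\log p)$ expected support changes. We also show that polynomially many support changes require $\Omega(p/\log p)$ bits of information about the response in the worst case, and that $O(p)$ bits suffice for bounded responses. The hard instances are ill-conditioned.
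\end{abstract}

\section{Introduction}\label{sec:intro}
Sparse coding represents a response $y\in\R^n$ using a few of the columns $d_1,\dots,d_p$, or \emph{features}, of a dictionary $D\in\R^{n\times p}$. The usual tool is the lasso \cite{Tib}:
\begin{equation}\label{eq:lasso}
\min_{w\in\R^p}\quad \tfrac12\|y-Dw\|_2^2+\lambda\|w\|_1 .
\end{equation}
Often $D$ and $\lambda$ are fixed, many responses have to be coded, and $D$ is too large for memory.

Two families of exact methods approach \eqref{eq:lasso} through easier problems. Homotopy methods \cite{Osborne,Efron} track the solution continuously and pay for every change of support. Sequential screening \cite{Ghaoui,DPP,Sasvi,LSS} takes finite steps and uses each solution to discard features from the next problem. Wang, Chen and Ramadge \cite{WCR} observed that when only the target matters, the intermediate problems are a design choice. Their DASS algorithm selects the next regularization parameter by feedback. They found that it outperforms fixed grids in experiments, and they suggested that feedback might also regulate the size of the screened dictionary.

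DASS chooses where to stop along the regularization path, but the route itself can also be chosen. One can weight the penalties or move the response \cite{AR}, randomize the weights, or introduce features in batches. With a fixed dictionary, unlimited preprocessing could be spent on finding a good route. Could such a route make feedback unnecessary?

Known lower bounds do not settle this. Mairal and Yu \cite{MY} showed that the regularization path can have $(3^p+1)/2$ segments, and similar results hold for support vector machines \cite{GJM}. There the route is fixed first and the instance is built against it. Black \cite{Black} gave linear programs on which all shadow pivot rules, which follow straight routes, take exponentially many steps. Once curved routes are allowed, no single lasso instance is hard, because each has a route with at most $p$ support changes. A lower bound must therefore show that different responses need incompatible routes.

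We prove three results. The main one, Theorem~\ref{thm:open}, gives a dictionary for which every response-independent route is exponentially long on some response. Theorem~\ref{thm:bits} determines, up to a logarithmic factor, how many bits about the response are needed for a polynomial route. Theorem~\ref{thm:fb} gives a feedback rule whose cost is polynomial in a sparsity parameter and in the bit length of the entries, and logarithmic in $p$. Together, Theorems~\ref{thm:open} and \ref{thm:fb} separate open-loop from feedback control on the same instances.

Several ingredients are borrowed. Repeated folding is a standard source of exponentially many linear pieces \cite{BN,Tel}. Our construction adds a way for a disturbance in \emph{any} direction to drive the folds. The outer loop of the feedback rule is Clarkson's reweighting algorithm \cite{Clarkson}, adapted to streaming in \cite{AKZ}. Bounding pivots by randomly perturbing constraints follows Kelner and Spielman \cite{KS}, who combine this with adaptive rescaling, and Bach et al.\ \cite{BBHK}. The choice of gains resembles primal-dual Dikin scaling \cite{JRT}.

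The model is set up in \S\ref{sec:prelim}. The lower bounds are in \S\ref{sec:open}, the feedback rule is in \S\ref{sec:fb}, and \S\ref{sec:conclude} discusses limitations. All proofs are in the supplementary material.

\section{Background}\label{sec:prelim}
Let $\FS=\{\theta:|d_i^T\theta|\le1,\ i=1,\dots,p\}$ and $\lm=\max_i|d_i^Ty|$. The dual solution $\hat\theta(\lambda)$ is the projection of $y/\lambda$ onto $\FS$. Every solution $\hat w$ has residual $y-D\hat w=\lambda\hat\theta$, and $\hat w_i\ne0$ implies $|d_i^T\hat\theta|=1$. Some solution has linearly independent support. A region test encloses $\hat\theta$ in a set and discards the features with $|d_i^T\theta|<1$ throughout that set \cite{LSS}.

A \emph{waypoint} consists of a shift $f\in\R^n$ and positive vectors $\lambda^+,\lambda^-\in\R^p$. For a response $y$ it defines the problem
\begin{equation}\label{eq:way}
\min_w\quad \tfrac12\|y+f-Dw\|_2^2+\sum_i\big(\lambda_i^+\max(w_i,0)+\lambda_i^-\max(-w_i,0)\big).
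\end{equation}
A positive factor in front of $y$ can be divided out, so it adds no generality. A \emph{schedule} is a continuous curve of waypoints, indexed by $t\in[0,1]$, that ends at $f=0$, $\lambda^\pm=\lambda\one$. When it is used for $y$, we require its solution $w(t)$ to satisfy $w(0)=0$. Where solutions are not unique, the algorithm selects one.

A schedule is \emph{open-loop} if it depends on $y$ only through $\lm$. It may depend on $D$ and $\lambda$ in any way. Its number of \emph{switches} counts entries into and exits from the support:
\[
K=\sup_{t_0<t_1<\dots<t_l}\ \sum_j\big|\supp w(t_j)\,\triangle\,\supp w(t_{j-1})\big| .
\]

Sequential screening along a schedule chooses times $0=t_0<\dots<t_N=1$ and keeps a reduced dictionary for each step. The times and the reduced dictionaries may depend on $y$ arbitrarily. We call the screening \emph{path-safe} if step $j$ keeps every feature in $\supp w(t)$ for all $t\in[t_{j-1},t_j]$. A lower bound needs some such restriction, since an unrestricted test could solve the problem itself. The standard sequential tests satisfy it.

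\begin{lemma}\label{lem:safe}
Along the regularization path, the dome test of \cite{WCR}, the DPP and enhanced DPP tests \cite{DPP}, and Sasvi \cite{Sasvi} are path-safe. They remain so if their regions are intersected with half spaces containing $\FS$.
\end{lemma}

\section{Open-Loop Schedules}\label{sec:open}
The hard dictionary has two identical groups of features. The response makes one group a \emph{sensor} and the other a \emph{folder}. The sensor measures a linear function of the current waypoint, and the response decides which one. The folder turns a change in this measurement into exponentially many switches. Whichever group the schedule disturbs last, some response makes that group the sensor.

Fix integers $k,\tau\ge2$ and set
\[
g=3k+3+\tau,\qquad T=100g^2(\tau+1)^2,\qquad \Lambda=20g\,2^kT,\qquad \kappa=\frac1{4^{k+4}\Lambda^3g^2},\qquad \phi_j=4^{k+2-j}.
\]
Each group has $g$ coordinates: \emph{nodes} $x_0,\dots,x_{k+1}$, an \emph{input} $h_0$, and $2k+\tau$ \emph{gates} $h_e$. A gate sits at a node $j\ge1$ and has a slope $a_e$ and an offset $b_e$.
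\begin{itemize}
\item Each node $j=1,\dots,k$ has two gates, with $(a_e,b_e)=\pm(1,-2^{k-j}T)$.
\item Node $k+1$ has $\tau$ \emph{top gates}, with $a_e=i/(\tau+1)$ and $b_e=-a_e^2T/2$ for $i=1,\dots,\tau$.
\end{itemize}
Each coordinate carries one constraint:
\begin{equation}\label{eq:cone}
-x_j\le0,\qquad -x_j+a_ex_{j-1}+\kappa h_e\le0\quad(e\text{ at }j),\qquad -x_0+\kappa(h_0+\Lambda\Sigma')\le0,
\end{equation}
where $\Sigma'$ is the sum of all coordinates of the other group. Write the constraints of both groups as $\CC=\{r\in\R^{2g}:C^Tr\le0\}$. The columns $c_i$ of $C$ have norms in $[1,2]$.

The matrix $C$ is invertible. Indeed, $C^Tr=0$ forces all nodes and gates to vanish, and the two inputs then satisfy $h_0+\Lambda h_0'=h_0'+\Lambda h_0=0$. So the projection of $\eta$ onto $\CC$ is $\eta-C\mu(\eta)$ for a unique multiplier vector $\mu(\eta)\ge0$.

Take $D=C/2$ and $r_0=\lambda D^{-T}\one$. Near $\pm r_0$, all the parameters of a waypoint act through a single translation.

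\begin{lemma}\label{lem:red}
Let $0<\epsilon\le\lambda/(\|\eta\|_2+3\sqrt{2g})$. For a waypoint put
$\zeta^\pm=\big(\pm f-D^{-T}(\lambda^\pm-\lambda\one)\big)/\epsilon$.
If $\|\zeta^+\|_\infty\le1$ and $\|\zeta^-\|_\infty\le1$, then the solution of \eqref{eq:way} for $y=\pm(r_0+\epsilon\eta)$ is $\pm2\epsilon\,\mu(\eta+\zeta^\pm)$.
\end{lemma}

Choose one group as the sensor. A set $J$ of its coordinates is \emph{closed} if it omits the input and, whenever it contains a gate at $j$, it contains nodes $j-1$ and $j$. Let $\ell_J(\zeta)$ be the sum of the sensor coordinates of $\zeta$ outside $J$.

We use two families of closed sets. The $g+1$ \emph{small} sets are the empty set, each single node, all nodes, and all nodes together with one gate. A \emph{random} set includes each node independently with probability $1/2$, and then each gate whose two nodes are included, independently with probability $1/2$.

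\begin{lemma}\label{lem:hear}
Suppose the sensor coordinates of $\zeta$ have maximum absolute value $1$. Then $|\ell_J(\zeta)|\ge1/(20g)$ for some small $J$. If $\tau=2$, the same inequality holds for a random $J$ with probability at least $1/8$.
\end{lemma}

For closed $J$, define a sensor vector $\bar r$ that is $0$ on $J$, $3$ on the other nodes, $-8/\kappa-|b_e|$ on the other gates, and $20g/\kappa$ on the input. Define $\eta_J\in\R^{2g}$ as follows.
\begin{itemize}
\item On the sensor it equals $\bar r+(5g/\kappa)\sum_{i\in J}c_i$.
\item On the folder it equals $-\phi_j$ at node $j$, $b_e$ at gate $e$, and $2^{k-1}T-\Lambda\one^T\bar r$ at the input.
\end{itemize}

\begin{lemma}\label{lem:circ}
Let $\|\zeta\|_\infty\le1$ and project $\eta_J+\zeta$ onto $\CC$. The sensor multipliers vanish off $J$ and are at most $9g/\kappa$ on $J$. The multipliers of the constraints that bound folder node $j$ from below in \eqref{eq:cone} have sum $m_j\in(0,2\phi_j]$. The scaled folder nodes $X_j=x_j/\kappa$ satisfy
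\[
X_0=\max\{0,\ 2^{k-1}T+\Lambda\ell_J(\zeta)+\delta\},\qquad
X_j=\max\{0,\ \max_{e\text{ at }j}(a_eX_{j-1}+h_e)\},
\]
with $|\delta|\le3$ and $|h_e-b_e|\le2$.
\end{lemma}

Here the constraints counted in $m_j$ are $-x_j\le0$, those of the gates at $j$, and for $j=0$ that of the input. Up to a bounded error, node $j\le k$ folds its input about $2^{k-j}T$. This gives the next result.

\begin{proposition}\label{pro:sweep}
Let $\zeta(t)$ move continuously within the cube $\|\zeta\|_\infty\le1$, from a point with $|\ell_J(\zeta)|\ge1/(20g)$ to $0$. Then there are $2^{k-2}$ disjoint time intervals with the following property. In each interval, every top gate of the folder is at some time the only top gate of the folder in $\supp\mu(\eta_J+\zeta(t))$.
\end{proposition}

Call an instance \emph{$Q$-rational} if $\lambda$, $\|y\|_2$ and all $\|d_i\|_2$ are at most $1$, and $\lambda$ and the entries of $D$ and $y$ are integer multiples of $1/Q$, for an integer $Q\ge2$. Call it \emph{$\nu$-sparse} if, for every subset of the features, the reduced lasso problem at $(y,\lambda)$ has a solution with at most $\nu$ nonzero entries. Every instance is $n$-sparse.

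\begin{theorem}\label{thm:open}
Let $k\ge2$ and $p\ge12k+16$. There are an invertible $D\in\R^{p\times p}$, a value $\lambda$, and at most $2p+2$ responses, all with $\lm=10\lambda$, such that each instance is $(6k+12)$-sparse and $Q$-rational with $\log Q=O(k+\log p)$. For every open-loop schedule, one of these responses satisfies both of the following.
\begin{enumerate}
\item[(a)] The schedule makes $K\ge p\,2^{k-4}$ switches.
\item[(b)] Any path-safe screening along it that keeps at most $M<p/4$ features per step has $N\ge p\,2^{k-5}/M$ steps.
\end{enumerate}
\end{theorem}

Taking $k$ proportional to $p$ gives $2^{\Omega(p)}$ switches. Parts (a) and (b) also hold with unit-norm features, because rescaling the columns of $C$ changes neither $\CC$ nor any support.

Feedback that only selects step sizes leaves the schedule unchanged. So, in the worst case, it cannot regulate memory cheaply.

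\begin{corollary}\label{cor:dass}
For one of the responses in Theorem~\ref{thm:open}, every decreasing sequence of regularization parameters from $\lm$ to $\lambda$, screened with a test from Lemma~\ref{lem:safe}, either keeps at least $p/4$ features at some step or has at least $2^{k-3}$ steps. This includes DASS with any rule for varying its diameter parameter.
\end{corollary}

We now let the schedule depend on the response. A \emph{$B$-bit controller} knows $D$ and $\lambda$, may be randomized, and adaptively asks at most $B$ yes/no questions about $y$. The questions are arbitrary, and may concern the solutions of earlier waypoints. The schedule is a function of the answers and the random seed.

\begin{theorem}\label{thm:bits}
(a) If $p\ge3000(B+1)$, there are an invertible $D\in\R^{p\times p}$, a value $\lambda$, and a distribution of responses with $\|y\|_2\le1$, on which every $B$-bit controller makes at least
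\[
2^{\,p/(600(B+1))-4}
\]
switches with probability at least $0.95$.

(b) For every $D$ and $\lambda$, there is a $\lceil p\log_23\rceil$-bit controller that makes at most $p$ switches on every response with $\|y\|_2\le1$.
\end{theorem}

A polynomial guarantee therefore requires $\Omega(p/\log p)$ bits. Up to the logarithm, this is the length of the signed support of the solution, which is what the controller in (b) asks for.

\section{Feedback Controlled Schedules}\label{sec:fb}
The controller in Theorem~\ref{thm:bits}(b) is told the answer. We now give a rule that learns from the waypoints it has reached, and that needs no solver other than the homotopy. We assume exact real arithmetic. The notation of the construction in \S\ref{sec:open} is no longer in force.

A feature is \emph{switched off} by keeping its penalties above $\|y+f\|_2$. It is then inactive and need not be in memory. Let $A\in\R^{n\times m}$ hold the remaining features with both signs, so that $A\one=0$. Fix $b\in[\lambda,2\lambda]^m$ and put $G=A^TA$ and $q=b-A^Ty$. We write $(u,v)$ for the waypoint with shift $Au$ and penalties $b+v$. Its weights $\omega$ and slacks $\sigma$ satisfy
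\begin{equation}\label{eq:lcp}
\sigma-v=q+G(\omega-u),\qquad \omega\ge0,\quad\sigma\ge0,\quad\omega^T\sigma=0 .
\end{equation}
If $z=q+Gx$, then $(\omega-u-x)^T(\sigma-v-z)\ge0$. Equivalently,
\begin{equation}\label{eq:mono}
\omega^T(z+v)+\sigma^T(x+u)\le(x+u)^T(z+v).
\end{equation}
A \emph{leg} is a segment along which only one of $u,v$ changes. We always move by legs, changing $u$ first. A random leg is cheap if it is suitably scaled.

\begin{lemma}\label{lem:leg}
Consider a leg for which the coordinates of the fixed vector, and of both ends of the moving vector, are independent and uniform on intervals. Suppose that for each $i$, the length of any interval for $u_i$ times the length of any interval for $v_i$ is at least $\rho$. Suppose also that there is a pair with $z=q+Gx$ such that, over all possible values of $(u,v)$, each $x_i+u_i$ and each $z_i+v_i$ is positive and varies by a factor of at most $1000$, and $(x+u)^T(z+v)\le\Gamma$. Then the expected number of switches is $O(m\sqrt{\Gamma/\rho})$.
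\end{lemma}

The right scaling depends on $y$, and feedback supplies it. The controller holds positive vectors with $z=q+Gx$, and a scalar $\mu>0$. It sets $\pi_i=x_iz_i/\mu$ and $h_i=\min(\pi_i,12)$, and draws waypoints from the box
\begin{equation}\label{eq:box}
x_i+u_i\in[h_ix_i,\ 1.2h_ix_i],\qquad z_i+v_i\in[h_iz_i,\ 1.2h_iz_i].
\end{equation}
After reading $(\omega,\sigma)$ at such a waypoint it updates, with $\alpha=10^{-7}/m$,
\begin{equation}\label{eq:upd}
x\leftarrow(1-\alpha)x+\alpha(\omega-u),\qquad z\leftarrow(1-\alpha)z+\alpha(\sigma-v),\qquad\mu\leftarrow\mu/(1+3\alpha).
\end{equation}
Each signed feature uses only its own weight and slack, and the clock $\mu$. Let $F(s)=\int_0^s\min(s',12)\,ds'$ and $\Phi=\sum_iF(\pi_i)$.

\begin{lemma}\label{lem:inv}
Suppose $z=q+Gx$, $x>0$, all $\pi_i\ge1$, and $\Phi\le512m$. Then $x^Tz\le1024m\mu$. The update \eqref{eq:upd} preserves these assumptions and changes each $x_i$ and $z_i$ by at most $1\%$.
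\end{lemma}

The full rule follows. The tie-breaking width $\epsilon_0=(mQ)^{-O(m)}$ is fixed in the proof of Theorem~\ref{thm:fb}. Every draw is fresh.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Give each feature importance $1$, and repeat the following round.
\begin{enumerate}
\item Draw $6\nu^2$ features independently in proportion to importance, and switch off the rest. Draw $b$ uniformly from $[\lambda,\lambda+\epsilon_0]^m$.
\item Put $U=1/(m\lambda)$ and draw $u$ uniformly from $[U,2U]^m$. For $j=\lceil\log_2(16/\lambda^2)\rceil,\dots,1,0$, move $b+v$ to a uniform point of $[2^j\lambda/4,\,2^j\lambda/2]^m$.
\item Read $(\omega,\sigma)$. Set $x=\omega-u+3U\one$, $z=\sigma-v$ and $\mu=1/(2m)$. Move to a uniform waypoint with $u\in[U,2U]^m$ and $b+v\in[\lambda/4,\lambda/2]^m$.
\item Move to a uniform point of the box \eqref{eq:box} and read $(\omega,\sigma)$. If its support is an optimal basis for $(y,\lambda)$ on the sample, go straight to that problem and continue with step 5. Otherwise move to another uniform point of the same box, apply \eqref{eq:upd} to the values read, and repeat this step.
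\item Let $r$ be the residual and $V=\{i:|d_i^Tr|>\lambda\}$. If $V=\emptyset$, set all penalties to $\lambda$ and stop. If $V$ has at most a fraction $1/(3\nu)$ of the total importance, double the importances in $V$. Retrace the round back to the zero solution.
\end{enumerate}}}
\medskip

The extra move after each reading makes the start of the next leg independent of the feedback.

\begin{theorem}\label{thm:fb}
Consider any $Q$-rational, $\nu$-sparse instance with $p\ge2$, where $Q$ and $\nu\ge1$ are given. Algorithm 1 almost surely reaches an exact solution of \eqref{eq:lasso}. Each round is one path-safe step that keeps at most $6\nu^2$ features and makes $O(1)$ passes over $D$. The expected number of rounds is $O(\nu\log p)$. The expected numbers of legs and of switches are $O(\nu^8\log p\,\log(\nu Q))$.
\end{theorem}

\begin{corollary}\label{cor:sep}
On every instance in Theorem~\ref{thm:open}, Algorithm 1 keeps $O(k^2)$ features, takes $O(k\log p)$ expected screening steps, and makes $\mathrm{poly}(k,\log p)$ expected switches. Every open-loop schedule makes $\Omega(p2^k)$ switches on one of them.
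\end{corollary}

\section{Conclusion}\label{sec:conclude}
In the worst case, no preprocessing of the dictionary yields a short schedule that serves all responses, and adapting only the step sizes does not help path-safe screening. Feedback that steers the route controls both the size of the reduced dictionary and the number of switches.

The hard instances are ill-conditioned, and we make no claim about typical data. Theorem~\ref{thm:open}(b) does not cover tests that fail to be path-safe, and our schedules do not alter $D$ or add a ridge term. The constants and exponents of Algorithm 1 are not meant for practice. We leave open whether $2^{\Omega(p)}$ switches remain necessary when $B$ is a small constant multiple of $p$.

\newpage
\section*{Supplementary Material}

\subsection*{Proof of Lemma \ref{lem:safe}}
\begin{proof}
Let $s_0<s\le s_1$, and let $\theta_0,\theta$ be the projections of $s_0y,sy$ onto $\FS$. Put $h=\theta-\theta_0$. Projection is monotone, so $y^Th\ge0$. Hence
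\[
(s_1y-\theta)^Th=(sy-\theta)^Th+(s_1-s)y^Th\ge0 .
\]
Since $\theta\in\FS$, we also have $e^Th\le0$ for every outward normal $e$ of $\FS$ at $\theta_0$. These two inequalities define the Sasvi region for the step from $s_0$ to $s_1$. The first implies $\|s_1y-\theta\|_2\le\|s_1y-\theta_0\|_2$, so $\theta$ lies in the dome. Together they give $\|h\|_2^2\le(s_1y-\theta_0-ce)^Th$ for all $c\ge0$, which yields the DPP and enhanced DPP balls. So each region, and each half space containing $\FS$, contains all intermediate dual solutions.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:red}}
\begin{proof}
Take the plus sign. Let $r$ be the projection of $\eta+\zeta^+$ onto $\CC$, and let $w=2\epsilon\mu(\eta+\zeta^+)\ge0$. The residual is $y+f-Dw=D^{-T}\lambda^++\epsilon r$. Its correlations with the features are $\lambda^++\epsilon D^Tr\le\lambda^+$, with equality on $\supp w$. They also exceed $-\lambda^-$, because
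\[
\lambda^++\lambda^-+\epsilon D^Tr=2\lambda\one+\epsilon D^T(r-\zeta^+-\zeta^-)\ge\lambda\one .
\]
Here we used $\|d_i\|_2\le1$ and $\|r\|_2\le\|\eta\|_2+\sqrt{2g}$. So $w$ is optimal, and it is unique since $D$ is invertible. For the minus sign, replace $w$ by $-w$. This negates $f$ and exchanges $\lambda^+$ with $\lambda^-$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:hear}}
\begin{proof}
Put $\theta=1/(20g)$. Each node or gate coordinate of the sensor is a difference of two values $\ell_J(\zeta)$ with $J$ small. If all these values were below $\theta$ in magnitude, those coordinates would be below $2\theta$. Using $J=\emptyset$, the input coordinate would be below $2g\theta<1$. This contradicts the hypothesis.

Now let $\tau=2$, and generate $J$ from one fair coin for each node and gate. There are three cases.
\begin{itemize}
\item Some gate has $|\zeta_e|\ge2\theta$. With probability $1/4$ both its nodes are in $J$. Flipping its coin then changes $\ell_J$ by at least $2\theta$, so one of the two outcomes has $|\ell_J|\ge\theta$.
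\item No gate is that large, but some node has $|\zeta_j|\ge10\theta$. Flipping its coin affects that node and at most four gates. So $\ell_J$ changes by at least $2\theta$, and again one outcome succeeds.
\item Otherwise the input coordinate has magnitude $1$, and $|\ell_J|\ge1-10g\theta=1/2$ for every $J$.\qedhere
\end{itemize}
\end{proof}

\subsection*{Proof of Lemma \ref{lem:circ}}
\begin{proof}
Since $J$ is closed, the columns $c_i$, $i\in J$, form a basis of the coordinate space $\R^J$. In particular $\eta_J=\bar r$ on the sensor coordinates outside $J$. Consider an auxiliary projection of $\eta_J+\zeta$, in which the folder constraints are kept and the sensor constraints are replaced by $r_J=0$. We analyze it, and then show that it is the true projection.

\emph{Displacements.} Call the folder's gates and input, and the sensor coordinates outside $J$, \emph{free}. Form a feasible point by leaving the free coordinates at their values in $\eta_J+\zeta$, and giving the folder nodes their smallest feasible values $x_j^\circ$ in order. Then $x_0^\circ/\kappa\le2^{k-1}T+1+\Lambda g$, and node $j$ adds at most $1+\max_{e\text{ at }j}|b_e|$. So $0\le x_j^\circ\le2\kappa\Lambda g\le1$.

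Up to a constant, the objective is
\[
\sum_j\big(\tfrac12x_j^2+(\phi_j-\zeta_j)x_j\big)+\tfrac12\|\xi\|_2^2,
\]
where $\xi$ is the displacement of the free coordinates. Since $x_j\ge0$ and $\phi_j\ge4$, the optimum satisfies
\[
\sum_jx_j+\tfrac12\|\xi\|_2^2\ \le\ \sum_j(\phi_j+2)x_j^\circ\ \le\ 4^{k+3}\kappa\Lambda g\ \le\ \frac1{2\Lambda^2g}.
\]
Thus $x_j\le1$ and $\Lambda\|\xi'\|_1\le1$, where $\xi'$ is the sensor part of $\xi$. Every free coordinate is within $2$ of its value in $\eta_J$. For the folder, it follows that $h_0+\Lambda\Sigma'=2^{k-1}T+\Lambda\ell_J(\zeta)+\delta$ with $|\delta|\le3$.

\emph{Folder multipliers.} Stationarity at node $j$ reads
\[
m_j=\phi_j-\zeta_j+x_j+\sum_{e\text{ at }j+1}a_e\mu_e .
\]
The sum has magnitude at most $m_{j+1}$, where $m_{k+2}=0$. If $m_{j+1}\le\phi_j/2$, then $1\le\phi_j/2-1\le m_j\le3\phi_j/2+2\le2\phi_j$. By backward induction this holds at every node. So some constraint counted in $m_j$ is tight, which gives the formulas for $X_j$.

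\emph{Sensor feasibility.} The constraints indexed by $J$ hold with equality. The other sensor nodes lie in $[1,5]$. For a gate outside $J$, the left side in \eqref{eq:cone} is at most $5-8+2\kappa<0$. For the input, put $H=20g/\kappa$. The sum of the folder coordinates is at most
\[
2^{k-1}T-\Lambda H+\Lambda g(8/\kappa+2^kT)+g(2^kT+2)\ \le\ -\Lambda H+10\Lambda g/\kappa\ =\ -\Lambda H/2 .
\]
So the left side of the sensor's input constraint is at most $\kappa(H+2-\Lambda^2H/2)<0$.

\emph{Sensor multipliers.} Let $\mu_0\le2\phi_0$ be the multiplier of the folder's input constraint. The multiplier vector of the equality $r_J=0$ is
\[
(5g/\kappa)\sum_{i\in J}c_i+(\zeta-\kappa\Lambda\mu_0\one)_J .
\]
The second term has entries of magnitude at most $2$. In the basis $\{c_i\}_{i\in J}$, its gate coefficients have magnitude at most $2/\kappa$, and its node coefficients at most $2+2g/\kappa\le4g/\kappa$. So all coefficients of the whole vector lie in $[g/\kappa,9g/\kappa]$. The optimality conditions of the true projection therefore hold.
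\end{proof}

\subsection*{Proof of Proposition \ref{pro:sweep}}
\begin{proof}
Projection is continuous, so $X_0$ is continuous in $t$. By Lemma~\ref{lem:circ} and $\Lambda/(20g)=2^kT$, it starts at $0$ or at a value of at least $2^kT$. It ends within $3$ of $2^{k-1}T$. Using first passage times, it crosses $2^{k-1}-1\ge2^{k-2}$ intervals $(lT,(l+1)T)\subset[0,2^kT]$ during disjoint periods.

Define the exact folds $Y_0=X_0$ and $Y_j=|Y_{j-1}-2^{k-j}T|$. On $[0,2^kT]$, the map $X_0\mapsto Y_k$ takes values in $[0,T]$, has slopes $\pm1$, and breaks only at multiples of $T$. So it maps each of the intervals above onto $(0,T)$. By Lemma~\ref{lem:circ}, $|X_k-Y_k|\le2k$.

Fix a top gate $e$ and a time in the period at which $Y_k=a_eT$. For any top gate $e'$,
\[
a_{e'}Y_k+b_{e'}=\tfrac12T\big(a_e^2-(a_e-a_{e'})^2\big).
\]
So the value of gate $e$ exceeds both $0$ and the value of every other top gate by at least $T/(2(\tau+1)^2)=50g^2$. The actual values $a_{e'}X_k+h_{e'}$ differ from these by at most $2k+2<25g^2$. Hence $e$ is the only tight constraint at node $k+1$. Its multiplier is $m_{k+1}>0$.
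\end{proof}

\subsection*{Proof of Theorem \ref{thm:open} and Corollary \ref{cor:dass}}
\begin{proof}
\emph{The instances.} Take $g=\lfloor(p-1)/2\rfloor$, so that $\tau=g-3k-3\ge p/4$. Use the responses $\pm(r_0+\epsilon\eta_J)$, for both choices of sensor and all small $J$. There are at most $4(g+1)\le2p+2$ of them. Pad the dictionary with an identity block of size one or two. Give the first new coordinate the response $10\lambda$, and the second, if present, the response $0$. Problem \eqref{eq:way} separates over the two blocks.

Choose $\epsilon/\lambda$ small enough for Lemma~\ref{lem:red} to apply to every $\eta_J$. The correlations in the main block are then at most $2\lambda$, so $\lm=10\lambda$. Next choose $\lambda$ small enough that $\|y\|_2\le1$.

The vector $r_0$ equals $-2\lambda$ on nodes and $2\lambda a_e/\kappa$ on gates. On each input it equals $-\Lambda/(1+\Lambda)$ times the sum of the other coordinates of that group. Thus $C$, $\eta_J$ and $r_0/\lambda$ have magnitudes and a common denominator bounded by $(2^kp)^{O(1)}$. We can take $\epsilon/\lambda$ and $\lambda$ to be reciprocals of integers of that size, which gives the bound on $Q$.

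\emph{Parts (a) and (b).} An open-loop schedule defines curves $\zeta^\pm(t)$ that are the same for all these responses and vanish at $t=1$. Let $Z(t)=\max(\|\zeta^+(t)\|_\infty,\|\zeta^-(t)\|_\infty)$. If $Z(t)\le1$, Lemmas~\ref{lem:red} and \ref{lem:circ} show that the solution is nonzero. So $Z(0)>1$.

Let $t^*$ be the last time with $Z(t^*)=1$. Choose a sign and a group attaining this maximum, make that group the sensor, and choose $J$ by Lemma~\ref{lem:hear}. For the corresponding response, Lemma~\ref{lem:red} and Proposition~\ref{pro:sweep} apply on $[t^*,1]$.

Each of the $2^{k-2}$ intervals contains at least $2(\tau-1)\ge\tau$ switches, which proves (a). For (b), mark in each interval one time for each top gate, as in the proposition. A step keeping $M<\tau$ features covers at most $M$ marks of any one interval. It cannot cover marks of three intervals, since it would then contain the middle one. So $2MN\ge\tau2^{k-2}$.

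\emph{Sparsity.} Fix a subset of the features, and let $\CC'\supset\CC$ be the cone they define. The proof of Lemma~\ref{lem:red} applies to this subset at $\zeta^\pm=0$. So in the main block, the reduced solution has the support of the multipliers $\mu$ of the projection $r=\eta_J-C\mu$ onto $\CC'$. Lemma~\ref{lem:circ} gives
\[
\|C\mu\|_2\ \le\ \operatorname{dist}(\eta_J,\CC)\ \le\ 2\Big(9g^2/\kappa+2\sum_j\phi_j\Big)\ \le\ 20g^2/\kappa .
\]

Fix a group. The other group's input constraint contributes the same amount $\beta\ge0$ to each of its coordinates in $C\mu$. A gate coordinate of $C\mu$ is $\kappa\mu_e+\beta$, so $\beta\le20g^2/\kappa$. The coordinate of node $k+1$ is $\beta-m_{k+1}$, so $m_{k+1}\le40g^2/\kappa$. For top gates outside $J$ we therefore have
\[
h_e=b_e+\text{const}-\kappa\mu_e,\qquad0\le\kappa\mu_e\le40g^2 .
\]
If three such gates were tight, then by \eqref{eq:cone} their values $h_e$ would be affine in $a_e$. But the middle offset $b_e$ exceeds the chord through the other two by at least $50g^2$, so this is impossible. A small $J$ contains at most one gate, so at most five top gates are active in the two groups together. Adding the $6k+6$ other features of the main block and one padding feature gives $6k+12$.

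The regularization path from $\lm$ to $\lambda$ is an open-loop schedule. So Corollary~\ref{cor:dass} follows from (b) and Lemma~\ref{lem:safe}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:bits}}
\begin{proof}
(a) Let $\tau=2$, $c=100(B+1)$ and $k=\lfloor((p-1)/c-10)/6\rfloor$. Then $k\ge p/(6c)-3\ge2$. Take a block diagonal dictionary with $c$ copies of $C/2$, each of size $6k+10$, and pad it as above. In each copy, independently choose a uniform sign, a uniform sensor and a random $J$, and use the response $\pm(r_0+\epsilon\eta_J)$. Choose $\epsilon$ and $\lambda$ as before.

Fix a schedule that starts from the zero solution for at least one of these responses. In each copy it determines a time $t^*$, a sign and a group, as in the previous proof. With probability at least $\frac12\cdot\frac12\cdot\frac18$, the response matches this sign and group and its set $J$ satisfies Lemma~\ref{lem:hear}. That copy then makes at least $2^{k-1}$ switches. These events are independent across copies.

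For a fixed seed, the controller uses at most $2^B$ schedules. The probability that any of them makes fewer than $2^{k-1}$ switches is at most $2^Be^{-c/32}<0.05$. Averaging over the seed proves (a).

(b) The controller asks for the signs of a solution with linearly independent support. Let $A$ hold these $m$ signed features, and give all other signed features penalties large enough to keep them inactive for all $\|y\|_2\le1$. Use \eqref{eq:lcp} with $b=\lambda\one$ and $G\succ0$. Write $w=\omega-u$ and $s=\sigma-v=q+Gw$. Start from $u=0$, $v=L\one$, with $L$ large. For $j=1,\dots,m$, lower $v_j$ to $0$ and then raise $u_j$ to $L$.

In stage $j$, consider the candidate with $s_i=0$ for $i<j$ and $w_i=0$ for $i>j$. Eliminating the other variables gives $s_j=s^\circ+\gamma w_j$ with $\gamma>0$. Complementarity at $j$ gives
\[
w_j=\max\{-u_j,\ -(s^\circ+v_j)/\gamma\}.
\]
Since $u_jv_j=0$, we have $|w_j|\le|s^\circ|/\gamma$. So $w$ and $s$ are bounded independently of $L$ and $y$. For large $L$, it follows that $\omega_i>0$ for $i<j$ and $\sigma_i>0$ for $i>j$, and the candidate is the solution. Feature $j$ is active exactly when $\gamma u_j-v_j>s^\circ$, so it switches once.

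Finally lower $u$ to $0$, and then lower the remaining penalties to $\lambda$. The support is that of a target solution, so neither move causes a switch.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:leg}}
\begin{proof}
First assume $G\succ0$. Exchanging $(\omega,u,x)$ with $(\sigma,v,z)$ and $G$ with $G^{-1}$ preserves the form of \eqref{eq:lcp}. So we may assume that $u$ moves, with constant velocity $\dot u$.

Fix $i$, and let $v_i$ be uniform on $[\bar v-l,\bar v]$. Let $\bar\sigma(t)$ be the slack vector when $v_i$ is replaced by $\bar v$. Raising the penalty of an inactive feature leaves the solution unchanged, and so does lowering it by at most its slack. Hence $i$ is active exactly when $\bar\sigma_i(t)<\bar v-v_i$. Averaging over this uniform level, the expected number of switches of $i$ is
\begin{equation}\label{eq:cross}
\frac1l\,\E\int_0^1|\dot{\bar\sigma}_i|\,\chi\,dt,\qquad\chi=\one\{0<\bar\sigma_i<l\}.
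\end{equation}

As a function of $u$, $\bar\sigma$ is continuous and piecewise affine. On the piece with basis $I$ its Jacobian is $-H$, where $H=G-G_{\cdot I}G_{II}^{-1}G_{I\cdot}\succeq0$. Therefore $|\dot{\bar\sigma}_i|^2\le H_{ii}\,\dot u^TH\dot u$. At either end of the leg, $|\dot u_j|\le1000(x_j+u_j)$. So \eqref{eq:mono} gives
\[
\int_0^1\dot u^TH\dot u\,dt=\dot u^T\big(\bar\sigma(0)-\bar\sigma(1)\big)\le2000\,\Gamma .
\]
For fixed $t$, the coordinate $u_i(t)$ is independent of the others and has density at most $2l/\rho$. Also $\bar\sigma_i$ is nonincreasing in $u_i$ with derivative $-H_{ii}$, so $\int H_{ii}\chi\,du_i\le l$. Thus $\E[H_{ii}\chi]\le2l^2/\rho$. By Cauchy--Schwarz, \eqref{eq:cross} is at most $\sqrt{4000\,\Gamma/\rho}$. Summing over $i$ proves the claim for $G\succ0$.

Now let $G$ be singular, and put $q(t)=q+v(t)-Gu(t)$. For a set $I$ of independent columns, let $T_I$ be the linear bijection sending $q(t)$ to the basic variables $(\omega_I,\sigma_{I^c})$. We call $I$ an optimal basis if these variables are nonnegative. At every time some basis is optimal.

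Conditionally on $q(1)-q(0)$, the vector $q(0)$ has a density. So almost surely, for every $I$, the coordinates of $T_Iq(t)$ vanish at finitely many times, and no two vanish together. Outside these times the solution is unique, strictly complementary, and has locally constant support. At these times we select the left limit, which at most triples the number of switches.

Replace $(G,q)$ by $(G+\epsilon I_m,\ q-\epsilon x)$, where $I_m$ is the identity. This preserves the hypotheses. On any fixed finite grid of times, strict complementarity shows that almost surely the supports are unchanged for all small $\epsilon$. By Fatou's lemma, the switches seen on that grid obey the bound above. Refining the grid and applying monotone convergence completes the proof.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:inv}}
\begin{proof}
By \eqref{eq:lcp}, the update preserves $z=q+Gx$. Let $S=\sum_ih_i^2\pi_i$. We have $1\le h_i\le12$ and $h_i\pi_i/2\le F(\pi_i)\le h_i\pi_i$. So $x^Tz\le2\mu\Phi\le1024m\mu$ and $\Phi\le S\le24\Phi$, and hence $\alpha S\le0.0013$.

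Put $e_i=(\omega_iz_i+\sigma_ix_i)/\mu\ge0$. By \eqref{eq:mono} and \eqref{eq:box},
\begin{equation}\label{eq:e}
\sum_ih_ie_i\le1.44\,S .
\end{equation}
The relative increase of $x_i$ or $z_i$ is at most $\alpha e_i/\pi_i\le0.002$, and the relative decrease is at most $14.4\alpha$. This proves the $1\%$ bound.

Since $\omega_i\sigma_i=0$, the updated value $\pi_i'$ satisfies
\[
\pi_i(1-1.2\alpha h_i)^2\ \le\ \frac{\pi_i'}{1+3\alpha}\ \le\ \pi_i(1-\alpha h_i)^2+\alpha e_i .
\]
The function $h(1-2.4\alpha h)$ increases on $[1,12]$, and $\pi_i\ge h_i$. So $\pi_i'\ge(1+3\alpha)(1-2.4\alpha)\ge1$.

The upper bound gives $\pi_i'\le\pi_i+\alpha\delta_i$, where $\delta_i=3\pi_i-1.99h_i\pi_i+1.01e_i$. We have $3h_i\pi_i\le h_i^2\pi_i/4+64$. This is immediate for $\pi_i\ge12$, and otherwise follows from $\max_{s\ge0}(3s^2-s^3/4)=64$. With \eqref{eq:e} it gives
\[
\sum_ih_i\delta_i\le64m-S/4,\qquad\sum_i|\delta_i|\le7S .
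\]
The function $F$ is increasing and $F'$ is $1$-Lipschitz. So the updated potential is at most
\[
\Phi+\alpha(64m-S/4)+25\alpha^2S^2\ \le\ \Phi+\alpha(64m-\Phi/8)\ \le\ 512m .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:fb} and Corollary \ref{cor:sep}}
\begin{proof}
We first analyze one round, for a fixed sample with $m\le12\nu^2$ signed features.

\emph{Initialization.} In step 2 we have $\|y+Au\|_2\le3/\lambda$, and the first penalties are at least $4/\lambda$. So the round starts from the zero solution. Waypoints with zero solution form a convex set, so successive rounds can be joined without switches.

At the reading in step 3, the residual $r$ satisfies $\|A^Tr\|_\infty\le\lambda/2$, and
\[
\tfrac\lambda4\|\omega\|_1\le r^TA\omega=r^T(y-r)+r^TAu\le\tfrac14+1 .
\]
Since $A\one=0$, we have $z=q+Gx=b-A^Tr\in[\lambda/2,5\lambda/2]^m$. Also $x_i\ge U$ and $\|x\|_1\le7/\lambda$. Hence $\pi_i\ge1$ and $\Phi\le12x^Tz/\mu\le420m$. So Lemma~\ref{lem:inv} applies throughout step 4. In particular $u,v\ge0$ on the box \eqref{eq:box}, so all penalties stay positive.

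\emph{Cost of a leg.} We check that Lemma~\ref{lem:leg} applies with $\Gamma/\rho=O(m)$ to every random leg. Let $\hat x\ge0$ solve the sampled problem with response $y$ and all penalties $\lambda/8$. Then $\|\hat x\|_1\le4/\lambda$ and $\|A^T(y-A\hat x)\|_\infty\le\lambda/8$.
\begin{itemize}
\item For steps 2 and 3, use the pair defined by $\hat x$. At level $j$ we have $\Gamma=O(2^j)$ and $\rho=\Omega(2^j/m)$.
\item For the move into the first box \eqref{eq:box}, condition on the reading in step 3, and use the pair defined by $\tilde x=x/8+7\hat x/8$. Then $\|A^T(y-A\tilde x)\|_\infty<\lambda/5$. The penalties lie in $[\lambda/4,37\lambda]$ and $0\le u\le14x$. So the factors of variation are at most $760$ and $113$, with $\Gamma=O(1)$ and $\rho=\Omega(1/m)$.
\item For a move within a box \eqref{eq:box}, condition on the state that defines it. For a move to the next box, condition also on the reading. In both cases the two endpoints remain independent and uniform on their boxes. Use the pair $(x,z)$ held before the update. By Lemma~\ref{lem:inv}, $0\le u\le14x$ and $0\le v\le14z$, with $\Gamma=O(m\mu)$ and $\rho\ge\mu/30$.
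\end{itemize}
Each leg therefore has $O(m^{3/2})$ expected switches.

\emph{Tie breaking.} Let $q_0=\lambda\one-A^Ty$, and let $T_I$ be as in the proof of Lemma~\ref{lem:leg}. By Cramer's rule there is $\Delta=(mQ)^{O(m)}$, with $\Delta\ge Q$ and depending only on $m$ and $Q$, such that the following holds for every independent $I$. The nonzero entries of $T_I$ and $T_Iq_0$ have magnitudes in $[1/\Delta,\Delta]$, and the least singular value of $A_I$ is at least $1/\Delta$.

Take $\epsilon_0=1/(2m\Delta^2)\le\lambda$. A negative entry of $T_Iq_0$ is then also negative in $T_Iq$. So a basis that is optimal for the penalties $b$ is optimal for $\lambda\one$.

Let $\gamma$ be the minimum of $1$ and the magnitudes of all entries of all $T_Iq$. There are at most $m2^m$ such entries, and each has density at most $\Delta/\epsilon_0$. So $\gamma>0$ almost surely, and $\E\log(1/\gamma)=O(m\log(mQ))$.

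\emph{Length of step 4.} Let $I$ be an optimal basis for the penalties $b$, with weights $w^*$ and slacks $s^*$. Then $w_i^*\ge\gamma$ on $I$ and $s_i^*\ge\gamma$ off $I$. Every state satisfies
\[
x^Tz=\|A(x-w^*)\|_2^2+x^Ts^*+z^Tw^* ,
\]
and all three terms are nonnegative. Hence
\[
\|z-s^*\|_\infty\le\sqrt{x^Tz},\qquad\|(x-w^*)_I\|_2\le\Delta\big(\sqrt{x^Tz}+x^Tz/\gamma\big).
\]
Once $1024m\mu\le(\alpha\gamma/(8\Delta))^2$, both errors are at most $\alpha\gamma/4$, before and after the update.

If the reading then had $\omega_i=0$ for some $i\in I$, the update would decrease $x_i$ by at least $\alpha x_i\ge3\alpha\gamma/4$. This contradicts the error bounds. In the same way $\sigma_i>0$ for all $i\notin I$. So the support read is $I$, and step 4 ends. The basis remains optimal on the straight move to the sampled target, which adds at most $m$ switches at its endpoint.

Given $b$, the number of repetitions of step 4 is thus bounded by a fixed number that is $O(m\log(m\Delta/\gamma))$. Step 2 has $O(\log Q)$ legs, and retracing doubles the cost. So a round has $O(m^{7/2}\log(mQ))=O(\nu^7\log(\nu Q))$ expected legs and switches.

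\emph{Number of rounds.} This is Clarkson's argument \cite{Clarkson}. Among $6\nu^2+1$ independent draws, at most $\nu$ have the property that removing them changes the optimal residual, by $\nu$-sparsity. By symmetry, the last draw violates the residual of the others with probability below $1/(6\nu)$. By Markov's inequality, each round therefore stops or doubles with probability at least $1/2$.

Fix a solution of the full problem with support $I^*$, where $|I^*|\le\nu$. A nonempty $V$ meets $I^*$. Otherwise $r$ would be feasible for the constraints of $I^*$, and no farther from $y$ than the optimal residual. Uniqueness of the projection would then make $r$ the optimal residual, so $V$ would be empty.

After $j$ doublings, some feature of $I^*$ has importance at least $2^{j/\nu}$, while the total is at most $p\,e^{j/(3\nu)}$. Thus $j\le3\nu\ln p$, and the expected number of rounds is $O(\nu\log p)$. The cost bound for a round holds conditionally on the past, so the two bounds multiply.

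Within a round only sampled features are active. One pass loads the sample and one computes $V$. When $V=\emptyset$, the current solution stays optimal while the remaining penalties move to $\lambda$, and so it solves \eqref{eq:lasso}.

Corollary~\ref{cor:sep} follows by taking $\nu=6k+12$ and $\log Q=O(k+\log p)$ from Theorem~\ref{thm:open}.
\end{proof}

\end{document}
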